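# Collective Rationality and a Two-Player Test Characterize Uniformly Stable Mixed Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully mixed Nash equilibrium is *uniformly stable* if its preconditioned game Jacobian has purely imaginary spectrum for every choice of regularizers. So and Ma showed that a local form of this property implies Pareto optimality up to strategic equivalence. We characterize the property exactly, for any number of players and actions and with no genericity assumption on the game. Call an equilibrium *collectively rational* if no coalition has a joint deviation that raises, at second order, the strategic component of every member's payoff. Fix almost any Hessians for the regularizers, and let the players vary only their temperatures. Then the equilibrium is uniformly stable if and only if it is collectively rational and, in every range of temperatures, no two players can destabilize it while all the others sit at the ends of the range. As a consequence, deciding uniform stability from the game Jacobian is coNP-complete. In polymatrix games with two actions per player, it is already coNP-hard to distinguish a unique, uniformly stable equilibrium from one that is strictly Pareto dominated.

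**Keywords:** learning in games, smoothed best-response, uniform stability, extreme-point theorems, computational complexity

## 1 Introduction

A mixed Nash equilibrium is a credible prediction only if players who adapt independently can stay near it. Uncoupled dynamics cannot guarantee this in all games (Hart and Mas-Colell, 2003), and regularized learning never makes a mixed equilibrium asymptotically stable (Vlatakis-Gkaragkounis et al., 2020). For two players, Hofbauer and Hopkins (2005) identified the mixed equilibria that are stable under all perturbed best-response dynamics: they are those of games that are zero-sum after rescaling.

For $N$ players, So and Ma (2025) isolated the relevant spectral condition, which they call *uniform stability*. It is necessary for learning under all regularizers, and it is sufficient when it holds near a unique equilibrium. They proved that local uniform stability forces a form of Pareto optimality.

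Their condition quantifies over one positive-definite matrix for each player. It does not say how much more than collective rationality is required, or what a destabilizing population of learners looks like. It also gives no indication that instability has a short certificate. This leads to our question:

> *What must be added to collective rationality to obtain uniform stability, and how hard is it to check?*

The answer has two parts. First, at a collectively rational equilibrium, the shapes of the regularizers almost never matter. If any regularizers cause instability, then almost all do, once each player rescales their own. Second, the scales matter only two players at a time. If some profile in a given range causes instability, then for almost all regularizers, so does a profile in which all but two players sit at an end of the range.

### 1.1 Main results

Let $J$ be the game Jacobian at a fully mixed equilibrium. A *sensitivity profile* $K=\mathrm{diag}(K_1,\dots,K_N)$ lists the inverse Hessians of the regularizers there. It is *neutral* if $KJ$ has purely imaginary spectrum. Inverse temperatures $t\in\mathbb R^N_{>0}$ turn $K$ into $t\cdot K=\mathrm{diag}(t_1K_1,\dots,t_NK_N)$. Collective rationality is meant in the second-order, coalitional sense of Definition 2.

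**Theorem 1** (Characterization of uniform stability). *Consider a fully mixed Nash equilibrium of any $N$-player normal-form game. For Lebesgue-almost every sensitivity profile $K$, the following are equivalent.*

- *(a) The equilibrium is uniformly stable.*
- *(b) It is collectively rational, and $t\cdot K$ is neutral for all $t\in\mathbb R_{>0}^N$.*
- *(c) It is collectively rational, and for every $\rho>1$, the profile $t\cdot K$ is neutral for all $t\in[1,\rho]^N$ with at most two coordinates outside $\{1,\rho\}$.*

The theorem combines the first two results below. The third is its computational consequence.

> **Temperatures detect instability.** So and Ma conjectured that an equilibrium that is not uniformly stable is destabilized by almost all regularizers. This is false as stated. It holds for collectively rational equilibria once temperatures may vary (Theorem 2), and both qualifications are needed.

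> **Two players suffice.** For a collectively rational equilibrium and almost every $K$, a box of inverse temperatures is neutral as soon as its two-dimensional faces are (Theorem 3). Its edges do not suffice.

> **Uniform stability is coNP-complete.** Every failure has a certificate of size polynomial in the Jacobian. Hardness holds for polymatrix games with many players and two actions each (Theorem 4).

### 1.2 Related work

The closest work is So and Ma (2025), which supplies the stability notion and the argument for its easy consequence, Lemma 1. Hofbauer and Hopkins (2005) treat two players. Mahesh et al. (2026) study when player-wise metrics can destabilize equilibria of differentiable games. Toonsi and Shamma (2025) study which mixed equilibria higher-order dynamics can stabilize.

Stability under diagonal and block-diagonal multipliers is surveyed by Kushel (2019). Theorem 3 belongs to the tradition of extreme-point results in robust control (Kharitonov, 1978; Bartlett et al., 1988; Cobb and DeMarco, 1989). The edge theorem of Bartlett et al. and the compatibility theorem of Chudnovsky and Seymour (2007) concern convex families of polynomials. Our characteristic polynomials depend nonlinearly on the temperatures, so those results do not apply. Real-rootedness along positive rays is studied by Leake and Ryder (2019) under the name *same-phase stability*.

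We borrow several ideas. The rising and falling arcs in Appendix B are a version of Krein signatures (see Yakubovich and Starzhinskii, 1975). The factorization (2) is classical, and Al Ahmadieh and Vinzant (2024) develop its role for determinantal polynomials. Encoding subset sums as minors of a modified moment curve follows Erickson (1999). Coxson (1994) proved the related result that recognizing P-matrices is coNP-complete.

## 2 Preliminaries

Player $n\in[N]$ has $d_n+1\ge2$ actions and utility $f_n$. We use affine coordinates $x_n\in\mathbb R^{d_n}$ on each simplex and put $d=\sum_n d_n$. Let $x^*$ be a fully mixed Nash equilibrium. The *game Jacobian* $J\in\mathbb R^{d\times d}$ has blocks $J_{nj}=\nabla^2_{nj}f_n(x^*)$, and $J_{nn}=0$.

Every real matrix with zero diagonal blocks arises in this way, from the polymatrix game $f_n(x)=(x-x^*)_n^\top(J(x-x^*))_n$. We therefore apply the terms below to matrices and to equilibria interchangeably.

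### 2.1 Sensitivities and temperatures

**Definition 1** (Uniform stability). A *sensitivity profile*, or simply a *profile*, is a symmetric positive-definite block-diagonal matrix $K$. It is *neutral* if $\mathrm{spec}(KJ)\subset i\mathbb R$, and *destabilizing* otherwise. We call $J$ *uniformly stable* if every profile is neutral.

This is the pointwise notion of So and Ma. The destabilizing profiles form an open set that is invariant under positive scalar multiplication.

To see the dynamical meaning, give each player a smooth, steep regularizer $h_n$ with positive-definite Hessian. Let $\Phi^\beta_n(x)$ maximize $f_n(\cdot\,;x_{-n})-\beta h_n$. The incremental smoothed best-response dynamics are
$$x\mapsto(1-\eta)x+\eta\,\Phi^\beta(x).$$
At a fixed point, their derivative is $(1-\eta)I+(\eta/\beta)KJ$, where $J$ and $K_n=(\nabla^2h_n)^{-1}$ are evaluated at that point.

Since $\mathrm{tr}(KJ)=0$, a destabilizing profile gives an eigenvalue with positive real part. Fixed points converging to $x^*$ are then unstable for all small $\beta$ and all $\eta$. In a polymatrix game $J$ is constant, so uniform stability makes every fixed point asymptotically stable for small $\eta$. Letting player $n$ use the temperature $\beta/t_n$ replaces $K$ by $t\cdot K$.

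### 2.2 Collective rationality

The strategic component of $f_n$ at $x^*$ is $\tilde f_n(x)=f_n(x)-f_n(x_n^*;x_{-n})$. It satisfies
$$\tilde f_n(x^*+\varepsilon v)=\varepsilon^2\,v_n^\top(Jv)_n+O(\varepsilon^3),$$
with no error term in polymatrix games.

**Definition 2** (Collective rationality). The equilibrium is *collectively rational* if there is no $v\ne0$ such that $v_n^\top(Jv)_n>0$ for every player with $v_n\neq0$.

This is the second-order form of strategic Pareto optimality, imposed on every coalition. When all $d_n=1$, it holds exactly when all principal minors of $-J$ are nonnegative (Fiedler and Pták, 1966).

**Lemma 1.** *A uniformly stable equilibrium is collectively rational.*

*Proof.* Suppose $v$ violates Definition 2. Put $K_n=v_nv_n^\top/v_n^\top(Jv)_n$ if $v_n\ne0$, and $K_n=0$ otherwise. Then $KJv=v$, so $K+\varepsilon I$ is destabilizing for small $\varepsilon>0$. ∎

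We use standard facts about semialgebraic sets (Bochnak et al., 1998). Besides dimension counting, these are that a semialgebraic set of positive measure has interior, that semialgebraic selections exist, and that semialgebraic maps are analytic on a dense open set.

## 3 The dynamical meaning of collective rationality

Let $V$ be the space of all real symmetric block-diagonal matrices, and let $m=\dim V$. Define
$$q(\lambda,K)=\det(\lambda I-iKJ),\qquad G(\lambda,K)=iJ(\lambda I-iKJ)^{-1},\qquad C=qG.$$
The entries of $C$ are polynomials. A profile $K$ is neutral exactly when all roots of $q(\cdot,K)$ are real. Hence, if the neutral profiles have positive measure, then $q$ has real coefficients.

The block $G_{nn}$ describes how the game responds when player $n$ oscillates at a given frequency. We borrow a term from circuit theory.

**Definition 3** (Losslessness). The matrix $J$ is *lossless* if $q$ has real coefficients and every block $C_{nn}(\lambda,K)$ is Hermitian for $\lambda\in\mathbb R$ and $K\in V$.

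A *direction* is a vector in $\mathbb R^d$ supported on one block. The *standard directions* are the vectors $e_a$, together with $e_a+e_b$ for $a<b$ in a common block. Their outer products $uu^\top$ form a basis of $V$.

We write a list of directions as the columns of a matrix $U$. For directions $x,y$ of one player, put
$$B_U(x,y)=\det\big([U\;x]^\top J\,[U\;y]\big).$$
Consider two conditions on a list $U$:

- **(M1)** If $U$ has odd length, then $\det(U^\top JU)=0$ and $B_U$ is symmetric on each block.
- **(M2)** If $U$ has even length, then $\det(U^\top JU)\ge0$.

**Lemma 2** (Collective rationality and losslessness).

1. *If $J$ is collectively rational and $q$ has real coefficients, then every list satisfies (M1) and (M2). Moreover, the multiplicity of $0$ as a root of $q(\cdot,K)$ is the same for all profiles $K$.*
2. *If every list of distinct standard directions satisfies (M1), then $J$ is lossless.*

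Thus each player faces a Hermitian problem, even when the game as a whole is far from zero-sum. We use this in three ways.

**Lemma 3** (Consequences of losslessness). *Let $J$ be lossless, $\lambda\in\mathbb R$ and $K\in V$. Let $L\in V$ be positive definite on block $n$ and zero elsewhere.*

1. *The polynomial $r\mapsto q(\lambda,K+rL)$ is identically zero or has only real roots.*
2. *If $q(\lambda,K)\neq0$, $j\ne n$ and $G_{nj}\ne0$, then $G_{jn}=c\,G_{nj}^*$ for some real $c$.*
3. *If $q$ and its derivative along $L$ vanish at $(\lambda,K)$, while $C\ne0$ there, then $q$ remains zero when $K_n$ is replaced by any matrix.*

Both lemmas are proved in Appendix A.

## 4 Temperatures detect instability

For a lossless game, neutrality spreads from any product of open cones to all profiles.

**Proposition 1.** *Let $J$ be lossless. For each $n$, let $\mathcal C_n$ be a nonempty open cone of positive-definite $d_n\times d_n$ matrices. If every profile in $\mathcal C_1\times\dots\times\mathcal C_N$ is neutral, then $J$ is uniformly stable.*

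The proof, in Appendix B, follows the eigenvalues of one player's Hermitian response as the frequency varies. Neutrality on an open cone forces each positive branch to run between $0$ and $\infty$, in a pattern that no change of regularizer can alter.

**Theorem 2** (Almost all regularizers detect instability). *Suppose $J$ is collectively rational but not uniformly stable. Then for almost every profile $K$, some $t\cdot K$ is destabilizing.*

*Proof.* The set of $K$ for which every $t\cdot K$ is neutral is semialgebraic. Suppose it has positive measure. Then it has interior, and since it is invariant under temperatures, it contains a product of open cones. In particular $q$ has real coefficients, so $J$ is lossless by Lemma 2. Proposition 1 makes $J$ uniformly stable, a contradiction. ∎

**Example 1** (Collective rationality is needed). Take two players with $d_1=d_2=2$, $J_{12}=I$ and $J_{21}=-\mathrm{diag}(1,2)$. The squared eigenvalues of $(t\cdot K)J$ are the eigenvalues of $-t_1t_2K_1K_2\,\mathrm{diag}(1,2)$. For $K$ near $I$, these are negative for every $t$.

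However, the deviation $v_1=(1,1)$, $v_2=(3,-2)$ has $v_n^\top(Jv)_n=1$ for both players. So $J$ is neither collectively rational nor uniformly stable, although an open set of profiles is neutral at all temperatures. This refutes the unqualified "almost all" conjecture.

## 5 Two players suffice

**Theorem 3** (Reduction to two-dimensional faces). *Let $J$ be collectively rational, and let $T=\prod_n[l_n,u_n]$ with $0<l_n<u_n$. For almost every profile $K$, the following holds. If $t\cdot K$ is destabilizing for some $t\in T$, then it is destabilizing for some $t\in T$ with $t_n\in\{l_n,u_n\}$ for all but at most two players.*

The proof is in Appendix C. Its task is to rule out an unstable region enclosed in a three-dimensional box. On the boundary of such a region we find an arc of multiple eigenvalues that split into nonreal ones under perturbation. Losslessness forces the algebraic continuation of this arc to stay real until it leaves the box. The arc therefore carries the instability to the boundary.

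*Proof of Theorem 1.* Discard the null set of Theorem 2 and the null sets of Theorem 3 for the boxes $[1,\rho]^N$, $\rho=2,3,\dots$, whenever these theorems apply. Lemma 1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Suppose $J$ is collectively rational and (a) fails. Theorem 2 gives a destabilizing $t\cdot K$. A scalar multiple of $t$ lies in one of these boxes, so Theorem 3 shows that (c) fails. ∎

**Example 2** (One player does not suffice). Take five players with two actions each, and
$$J=\begin{pmatrix}0&W\\-\Theta W^\top&0\end{pmatrix},\qquad W=\begin{pmatrix}1&0\\1&2\\1&-2\end{pmatrix},\qquad \Theta=\begin{pmatrix}1&\theta\\-\theta&1\end{pmatrix}.$$
Each nonzero principal minor of $-J$ is the product of a minor of $W$ and the corresponding minor of $W\Theta^\top$. So $J$ is collectively rational for small $\theta\neq0$.

For $K=I$, the nonzero eigenvalues of $(t\cdot K)J$ are the square roots of the eigenvalues of $-M$, where
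$$M=\mathrm{diag}(t_4,t_5)\,\Theta\begin{pmatrix}t_1+t_2+t_3&2(t_2-t_3)\\2(t_2-t_3)&4(t_2+t_3)\end{pmatrix}.$$
Let $T=[5,7]\times[\tfrac12,2]\times[1,1+\delta]^3$. At $t=(6,1,1,1,1)$ we have $M=8\Theta$, so this point is destabilizing.

On every edge of $T$, either $t_1$ or $t_2$ is at an endpoint. When $\theta=\delta=0$, the matrix $M$ is then positive definite and not scalar, so its eigenvalues are positive and distinct. This persists for small $\theta$ and $\delta$, and all edges are neutral.

Both conclusions persist for $K$ near $I$. Thus "two" cannot be replaced by "one" in Theorem 3. The example also has an open set of neutral profiles, so temperatures cannot be omitted from Theorem 2.

## 6 The complexity of uniform stability

Failure of uniform stability is a semialgebraic condition in many variables. Solutions of such conditions can require exponentially many bits. Proposition 1 and Theorem 3 leave only three parameters to tune: two temperatures and the width of the range.

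**Theorem 4** (Complexity). *Deciding whether a rational game Jacobian is uniformly stable is coNP-complete. Moreover, for polymatrix games with two actions per player and a given fully mixed equilibrium, it is coNP-hard to distinguish the following cases:*

- *(i) the equilibrium is the unique Nash equilibrium and is uniformly stable;*
- *(ii) arbitrarily small joint deviations strictly increase the payoffs of all players, and their strategic components.*

The proof is in Appendix D. It follows that every property lying between local uniform stability and local strategic Pareto optimality is coNP-hard to decide in polymatrix games.

## 7 Discussion

Collective rationality is necessary for uniform stability, and it also simplifies what remains to be checked. At a collectively rational equilibrium, one generic choice of regularizers represents all of them, and only two temperatures need to be tuned at a time.

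Our results concern the Jacobian at a fully mixed equilibrium. Outside polymatrix games, the convergence theorem of So and Ma requires uniform stability on a neighborhood, and Theorem 1 must then be applied to each Jacobian there. The exceptional null set depends on the game, so we make no claim about any particular regularizer, such as entropy. Finally, our hardness reduction uses large payoffs written in binary.

**Open Question 1.** *Does uniform stability remain coNP-hard when the payoffs are integers of polynomially bounded magnitude?*

## A Proofs of Lemmas 2 and 3

For a direction $x$, let $\partial_x$ denote differentiation in $K$ along $xx^\top$. Wherever $q(\lambda,K)\ne0$, every matrix $L$ satisfies
$$q(\lambda,K+L)=q(\lambda,K)\det\big(I-LG(\lambda,K)\big).\tag{1}$$
Taking $L=rxx^\top+syy^\top$ gives the polynomial identities $\partial_xq=-x^\top Cx$ and
$$\Delta_{xy}:=\partial_xq\,\partial_yq-q\,\partial_x\partial_yq=(x^\top Cy)(y^\top Cx).\tag{2}$$

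Let $K=\sum_k\kappa_ku_ku_k^\top$ for a list $U$ of directions. Write $U_S$ for a sublist and $\kappa^S=\prod_{k\in S}\kappa_k$. Expansion in principal minors gives
$$q=\sum_S(-i)^{|S|}\lambda^{d-|S|}\kappa^S\det(U_S^\top JU_S).\tag{3}$$
Expand $q(\lambda,K+ryx^\top)=q-r\,x^\top Cy$ in the same way. For directions $x,y$ of one player, this gives
$$x^\top Cy=i\sum_S(-i)^{|S|}\lambda^{d-|S|-1}\kappa^SB_{U_S}(x,y).\tag{4}$$
Determinants and adjugates are affine under rank-one updates. Hence $q$ and $C$ are affine along every line $K+ruu^\top$.

*Proof of Lemma 2.* **Part 1.** Since $q$ is real, (3) shows that $\det(U^\top JU)=0$ for every list of odd length.

Suppose a list of even length has $\det(U^\top JU)<0$. Then $U^\top JUc=\mu c$ for some $\mu>0$ and real $c\ne0$. The vector $v=Uc$ is nonzero, and $v_n^\top(Jv)_n=\mu\sum c_k^2$, where the sum runs over the directions of player $n$. This contradicts collective rationality, so (M2) holds.

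For a list of odd length,
$$B_U(x,y)=-x^\top JU\,\mathrm{adj}(U^\top JU)\,U^\top Jy.$$
This form has rank at most one, because $U^\top JU$ is singular. By (M2), $B_U(x,x)\ge0$ for all $x$ in a block. A product of two linear forms is nonnegative only if they are linearly dependent. So $B_U$ is symmetric, and (M1) holds.

For positive weights $\kappa_k$, the terms contributing to a given power of $\lambda$ in (3) therefore have a common sign. Given profiles $K$ and $K'$, write $K=\varepsilon K'+K''$ with $K''\succeq0$, and decompose both summands into directions. This shows that a coefficient that is nonzero at $K'$ is nonzero at $K$. Hence the multiplicity of the root $0$ is constant.

**Part 2.** Use the standard directions in (3) and (4). By (M1), $q$ is real. For $|S|$ even, $B_{U_S}(x,x)$ vanishes at every standard direction $x$, so $B_{U_S}$ is skew-symmetric on each block. Its coefficient in (4) is imaginary. For $|S|$ odd, $B_{U_S}$ is symmetric and its coefficient is real. Thus $C_{nn}$ is Hermitian. ∎

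*Proof of Lemma 3.* **Part 1.** If the polynomial is nonzero, shift $r$ by a real number so that $q(\lambda,K)\ne0$. By (1), its roots are the reciprocals of the nonzero eigenvalues of the Hermitian matrix $L_n^{1/2}G_{nn}L_n^{1/2}$.

**Part 2.** Let $x$ and $y$ be directions of players $n$ and $j$. Since $\partial_xG=Gxx^\top G$, the matrix
$$\partial_xG_{jj}=(G_{jn}x)(G_{nj}^*x)^*$$
is Hermitian. So $G_{jn}x$ and $G_{nj}^*x$ are linearly dependent over $\mathbb R$. The rational function $y^\top G_{jn}x/y^\top G_{nj}^*x$ is therefore real and independent of $y$. The same argument for $\partial_yG_{nn}$ shows that it is independent of $x$. Hence it is a real constant.

**Part 3.** Since $q=0$ and $C\ne0$, we have $\mathrm{adj}(\lambda I-iKJ)=vw^\top$, where $v$ and $w$ are nonzero right and left null vectors. The block $C_{nn}=i(Jv)_nw_n^\top$ is Hermitian of rank at most one, so it is semidefinite. The derivative of $q$ along $L$ is $-\mathrm{tr}(L_nC_{nn})$. As this vanishes, $C_{nn}=0$.

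Thus $(Jv)_n=0$ or $w_n=0$. In the first case, $v$ remains a null vector when $K_n$ changes. In the second case, $w$ does. ∎

## B Proof of Proposition 1

We enlarge the cones one player at a time. Fix all blocks of $K$ but the $n$th, call that block $L$, and write $q(\lambda,L)$. Suppose that $q(\cdot,L)$ is real-rooted for all $L$ in a nonempty open cone $\mathcal C$ of positive-definite matrices. It suffices to prove that it is real-rooted for every $L\succ0$.

Let $a(\lambda)=q(\lambda,0)$, and let $F(\lambda)$ be the block $G_{nn}$ at $L=0$. Then $F$ is rational, Hermitian on $\mathbb R$, and zero at infinity. By (1),
$$q(\lambda,L)=a(\lambda)\det(I-LF(\lambda)).$$
Let $c(\lambda)$ be the monic greatest common divisor of all the polynomials $q(\cdot,L)$. It is real-rooted. Put $p=q/c$, and let $e$ be the degree of $p$ in $\lambda$. No polynomial $p(\lambda_0,\cdot)$ vanishes identically. We must show that $p(\cdot,L)$ has $e$ real roots.

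**Arcs.** By Rellich's theorem, the eigenvalues of a Hermitian matrix depending analytically on one real parameter can be chosen analytic (Kato, 1976, §II.6). Apply it to $aL^{1/2}FL^{1/2}$. The eigenvalues of $L^{1/2}FL^{1/2}$ are then meromorphic functions $g_k$ near $\mathbb R$, real on $\mathbb R$, and
$$p(\lambda,tL)=\frac{a(\lambda)}{c(\lambda)}\prod_k\big(1-t\,g_k(\lambda)\big).\tag{5}$$
An *arc* of $L$ is the restriction of some $g_k$ to a maximal interval on which $0<g_k<\infty$. At each end of an arc, $g_k$ tends to $0$ or to $\infty$. Label the end with this limit.

Changing $L$ is a fixed congruence. By Ostrowski's theorem, it multiplies each ordered eigenvalue by a factor lying between two positive constants (Horn and Johnson, 2013, Theorem 4.5.9). So, on either side of any point of $[-\infty,\infty]$, the numbers of positive eigenvalues tending to $0$, to $\infty$, and to a finite positive limit do not depend on $L$. The following are therefore independent of $L$:

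- the number of arcs;
- the union $O$ of their intervals;
- the positions and labels of their left ends, and those of their right ends.

**A generic matrix.** We choose $L_0\in\mathcal C$ such that (α) $p(\lambda_0,L_0)\ne0$ at every complex root $\lambda_0$ of $a$, and (β) the graphs of distinct arcs of $L_0$ are disjoint. Condition (α) excludes a null set. We check that (β) does too.

First let $a(\lambda)\ne0$. If two arcs meet above $\lambda$ at height $\gamma$, then $F(\lambda)-H$ has a kernel of dimension at least two, where $H=\gamma L_0^{-1}$. For fixed $\lambda$, such real symmetric $H$ form a set of codimension at least three.

To see this, consider a smooth stratum on which the kernel has constant dimension. Every tangent vector $\dot H$ satisfies $u^*\dot Hv=0$ for $u,v$ in the kernel. Choose two coordinates onto which the kernel projects surjectively. Then no nonzero $\dot H$ supported on these two coordinates is tangent, and such matrices span three dimensions. Letting $\lambda$ and $\gamma$ vary, we exclude a set of $L_0$ of codimension at least one.

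Next let $\lambda_0$ be one of the finitely many real roots of $a$, and put $f=p(\lambda_0,\cdot)$. If two arcs meet above $\lambda_0$, passing to the limit in (5) shows that $t\mapsto f(tL_0)$ has a multiple nonzero root. At that root, $f$ and its Euler derivative $Ef(L)=\frac{d}{dt}f(tL)|_{t=1}$ both vanish.

The polynomial $f$ is affine along every rank-one line, so it has no repeated factor. A common irreducible factor of $f$ and $Ef$ thus divides its own Euler derivative, and is homogeneous. By (α), it does not vanish at any nonzero multiple of $L_0$. The remaining common zeros have codimension at least two, so the cone over them is null.

**Counting roots.** On an arc of $L_0$, the derivative $g_k'$ never vanishes. Otherwise $g_k(\lambda)=\gamma$ would have a nonreal solution for some real $\gamma>0$ near the critical value. By (5), $q(\cdot,L_0/\gamma)$ would then have a nonreal root, although $L_0/\gamma\in\mathcal C$.

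So each arc of $L_0$ either rises from $0$ to $\infty$ or falls from $\infty$ to $0$, and it takes the value $1$ once, simply. The $e$ roots of $p(\cdot,L_0)$ are real and avoid the roots of $a$. By (5), there are at least $e$ arcs.

A rising arc and a falling arc with overlapping intervals must meet, which (β) forbids. Hence, within each component of $O$, all left ends carry one label and all right ends carry the other. This statement does not depend on $L$.

It follows that for every $L\succ0$, every arc takes every positive value. For all but finitely many $t>0$, the solutions of $g_k=1/t$ avoid the roots of $a$. For these $t$, (5) gives $e$ real roots of $p(\cdot,tL)$, counted with multiplicity. Letting $t\to1$ completes the proof. ∎

## C Proof of Theorem 3

### C.1 Two lemmas on multiple roots

The first lemma is a standard fact about hyperbolic polynomials.

**Lemma C.1.** *Let $f(\lambda,s)$ be a real polynomial, monic in $\lambda$, that is real-rooted in $\lambda$ for all small real $s$. If $\lambda_0$ is a root of $f(\cdot,0)$ of multiplicity $r$, then $f$ vanishes to order $r$ at $(\lambda_0,0)$. In particular, $\partial_sf(\lambda_0,0)=0$ if $r\ge2$.*

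*Proof.* Let $\lambda_j(s)$ be the $r$ roots near $\lambda_0$. The function $\sum_j(\lambda_j(s)-\lambda_0)^2$ is analytic, nonnegative, and zero at $s=0$. So it is $O(s^2)$, and each root is $\lambda_0+O(|s|)$. Therefore $f=O\big((|\lambda-\lambda_0|+|s|)^r\big)$. ∎

Put $P(K)=q(1,K)$, so that $q(\lambda,K)=\lambda^dP(K/\lambda)$.

**Lemma C.2.** *Suppose $m\ge3$ and $P$ is real and irreducible over $\mathbb R$. Let $\Sigma\subset V$ be a semialgebraic set of dimension at least $m-3$ on which $P$ and $\nabla P$ vanish. Then the Hessian of $P$ has rank three at some point of $\Sigma$.*

*Proof.* Use the weights $\kappa_k$ of the standard directions as coordinates. After shrinking $\Sigma$ and reordering, we may take it to be a connected analytic graph over $\kappa_4,\dots,\kappa_m$. Forgetting $\kappa_1$ and $\kappa_2$ maps it onto a hypersurface $\Sigma'\subset\mathbb R^{m-2}$. The polynomials vanishing on $\Sigma'$ are the multiples of one irreducible polynomial $f$, and $\nabla f\ne0$ at generic points of $\Sigma'$.

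Write $P=a\kappa_1\kappa_2+b\kappa_1+c\kappa_2+e$, with coefficients depending on the other variables. Suppose $a$ vanishes on $\Sigma'$. Then $P=\nabla P=0$ forces $b$, $c$ and $e$ to vanish there too. Thus $P$ is a constant multiple of $f$, contradicting $\nabla f\neq0$. So $f$ does not divide $a$.

With $\Delta=bc-ae$, we have
$$aP=(a\kappa_1+c)(a\kappa_2+b)-\Delta.$$
Irreducibility of $P$ gives $\Delta\not\equiv0$. Both parentheses vanish on $\Sigma$, so $\Delta$ and $\nabla\Delta$ vanish on $\Sigma'$. Hence $\Delta=gf^2$ for a polynomial $g$.

By (2), $\Delta$ is a product of two complex polynomials that are affine in each variable. Neither has a repeated factor, so $f$ does not divide $g$. At a generic point of $\Sigma$, then, $a$ and $g$ are nonzero, and the differentials of $a\kappa_1+c$, $a\kappa_2+b$ and $f$ are independent. The displayed identity shows that the Hessian has rank three there. ∎

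### C.2 The main argument

**Step 1: Reductions.** If $q$ is not real, almost every profile is destabilizing, and any vertex of $T$ works for almost every $K$. So assume $q$ is real. By Lemma 2, $J$ is lossless.

We may also assume that $P$ is irreducible. Factor it over $\mathbb R$ into irreducible polynomials equal to $1$ at the origin. If two factors depended on the same block, $P$ would have degree at least two along a generic line $K+ruu^\top$. So the factors involve disjoint sets of players.

Setting the other blocks to zero shows that each factor is the polynomial $P$ of the principal submatrix of $J$ on its own players. These submatrices are collectively rational. A profile is destabilizing exactly when it is destabilizing for one of them. It therefore suffices to prove the theorem for each, placing the remaining players at endpoints.

**Step 2: An enclosed unstable region.** Suppose the theorem fails on a set of positive measure. For each $K$ in this set, consider a minimal face of $T$ containing a destabilizing point. By semialgebraicity, there are an open set of profiles $K$ and one face, of dimension at least three, such that the face contains a destabilizing point and its relative boundary does not.

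The map $K\mapsto t\cdot K$ is open. Hence, for $t$ on that boundary, $t\cdot K$ lies in the *interior* of the neutral set.

Suppose players $1,2,3$ vary on this face. Fix one such $K$ and a destabilizing $t$ in the face, and absorb $t_4,\dots,t_N$ into $K$. Let $T'=\prod_{n\le3}[l_n,u_n]$, and consider the profiles
$$(t_1K_1,\;t_2K_2,\;t_3K_3,\;K_4,\dots,K_N).\tag{6}$$
Some interior point of $T'$ is destabilizing, and every point of $\partial T'$ gives a profile in the interior of the neutral set. Both facts persist under small changes of $K$.

Hold the traces of $K_1,K_2,K_3$ fixed, and put $w=(t_3,K_1,\dots,K_N)$. Through (6), the variables $(t_1,t_2,w)$ are coordinates on the space of profiles. Restrict $w$ to a small open set, of dimension $m-2$, around its value at the destabilizing point.

For each $w$, let $\tau(w)$ be the supremum of $t_2$ over the destabilizing points of the rectangle $[l_1,u_1]\times[l_2,u_2]$. These points stay away from the boundary of the rectangle. All points of the rectangle with $t_2\ge\tau(w)$ are neutral.

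By compactness, there is a point $(\lambda(w),t_1(w),\tau(w))$ that is a limit of zeros of $q$ with nonreal $\lambda$ and the same $w$. The number $\lambda(w)$ is a real multiple root, since two conjugate roots converge to it. It is nonzero, because the multiplicity of the root $0$ is constant (Lemma 2).

Choose these points semialgebraically, and shrink the range of $w$ so that they depend analytically on $w$. Their graph $Z$ is a manifold of dimension $m-2$. Lemma C.1, applied along the neutral line $t_2=\tau(w)$, gives
$$q=\partial_\lambda q=\partial_{t_1}q=0\quad\text{on }Z.\tag{7}$$

**Step 3: The derivative $\partial_{t_2}q$ is nonzero somewhere on $Z$.** Suppose not. Differentiating $q=0$ along $Z$ shows that the whole gradient of $q$ vanishes on $Z$.

The image of $Z$ under $(\lambda,K)\mapsto K/\lambda$ has dimension at least $m-3$. By Lemma C.2, the Hessian of $q$ has rank three at some point of $Z$. Its kernel contains the tangent space of $Z$, which has codimension three, so the two coincide. Thus its restriction $Q$ to the variables $(\lambda,t_1,t_2)$ is nondegenerate. Fix this $w$.

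If the root has multiplicity at least three, Lemma C.1 shows that $Q$ vanishes on the $(\lambda,t_1)$-plane. This is impossible for a nondegenerate form in three variables.

So the root is double. The discriminant of the two nearby roots is an analytic function of $(t_1,t_2)$ whose value and gradient vanish at our point. Its quadratic part is a positive multiple of the discriminant of $Q$ in $\lambda$, and so is nondegenerate.

The discriminant is nonnegative for $t_2\ge\tau(w)$, so this quadratic part is positive definite. Both roots are therefore real on a full neighborhood. This contradicts the choice of $Z$.

**Step 4: An algebraic curve of multiple roots.** Take a point of $Z$ where $\partial_{t_2}q\ne0$. Fix $K_1,\dots,K_N$ and vary only $t_3$. We obtain an analytic semialgebraic arc
$$\big(\lambda(t_3),\,t_1(t_3),\,t_2(t_3),\,t_3\big)$$
over the interior of $T'$, on which (7) holds and $\partial_{t_2}q\neq0$. In particular $C\ne0$. By Lemma 3(3), $q$ stays zero along the arc when the first block $t_1K_1$ is replaced by an arbitrary matrix $L$.

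At every point of the arc,
$$\text{the polynomial }t_1\mapsto\partial_\lambda q\text{ is not identically zero.}\tag{8}$$
Indeed, $\partial_{t_2}q$ is a nonzero polynomial in $t_1$, so it is nonzero at some $t_1$ close to $l_1$. At that point $q=0$, and all nearby profiles are neutral. By Lemma C.1, the root is simple.

Let $Y\subset\mathbb C^4$ be the Zariski closure of the arc. It is an irreducible algebraic curve. On $Y$ we have $\partial_\lambda q=0$, and $q=0$ for every choice $L$ of the first block. A polynomial that is nonzero somewhere on $Y$ has only finitely many zeros on $Y$.

Define a nonconstant function $s$ on $Y$ by taking $s=t_3$ if $\lambda$ is constant on the arc, and $s=\lambda$ otherwise.

**Step 5: All but finitely many points of $Y$ with real $s$ are real.** We first treat the coordinates $\lambda,t_2,t_3$.

*The case $s=t_3$.* Here $\lambda$ is a real constant. Fix the first block at its value at one point of the arc. Then $q$ is a nonzero polynomial in $(t_2,t_3)$ that vanishes on $Y$. For all but finitely many real $t_3$, it is a nonzero polynomial in $t_2$, whose roots are real by Lemma 3(1).

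*The case $s=\lambda$.* Choose a point $(\lambda^*,t^*)$ of the arc at which $\lambda'(t_3)\ne0$. Regard the derivatives of $q$ at this point as polynomials in the first block $L$.

By (7), (8) and $\partial_{t_2}q\ne0$, the polynomials $\partial_\lambda q$ and $\partial_{t_2}q$ are linearly independent. Differentiating along the arc, with $L$ fixed, gives
$$\lambda'\,\partial_\lambda q+t_2'\,\partial_{t_2}q+\partial_{t_3}q=0.$$
So $\partial_{t_2}q$ and $\partial_{t_3}q$ are also linearly independent.

Decompose $K_2$ and $K_3$ into rank-one terms. There must be directions $x$ of player $2$ and $y$ of player $3$ such that $\partial_xq$ and $\partial_yq$ are linearly independent polynomials in $L$. Their ratio is then nonconstant along some real line $L_0+ruu^\top$. Let $K^r\in V$ have this first block, with the other blocks as at $t^*$.

Consider $\Delta(\lambda,r)=\Delta_{xy}(\lambda,K^r)$. By (2), it is a product of two complex polynomials that are affine in $r$. Its discriminant as a quadratic in $r$ is therefore $h(\lambda)^2$ for some $h\in\mathbb C[\lambda]$.

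At $\lambda^*$ we have $q=0$ for all $r$. Thus $\Delta=\partial_xq\,\partial_yq$ is a product of two independent real affine functions of $r$, and its discriminant is positive. So $h^2>0$ on a real interval, which forces $h$ to be a nonzero real polynomial.

Consequently, for all but finitely many real $\lambda$, there are real $r_+$ and $r_-$ such that
$$q(\lambda,K^{r_\pm})\ne0\qquad\text{and}\qquad\pm\Delta(\lambda,r_\pm)>0.$$

Take a point $(\lambda,t)\in Y$ with such a $\lambda$, and suppose that $t_2$ and $t_3$ are both nonreal. Put $\sigma_n=t_n-t_n^*$, and let $G=G(\lambda,K^r)$ for either $r=r_\pm$. By Lemma 3(2), $G_{32}=cG_{23}^*$. Since $\Delta=q^2c\,|x^\top G_{23}y|^2$, the number $c$ has the sign of $\Delta$.

On $Y$, the polynomial $q$ vanishes for every first block. By (1), there is a nonzero pair $(v_2,v_3)$ with
$$\sigma_2^{-1}K_2^{-1}v_2=G_{22}v_2+G_{23}v_3,\qquad \sigma_3^{-1}K_3^{-1}v_3=cG_{23}^*v_2+G_{33}v_3.$$
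Let $\theta=\mathrm{Im}(v_2^*G_{23}v_3)$. As $G_{22}$ and $G_{33}$ are Hermitian,
$$\mathrm{Im}(\sigma_2^{-1})\,v_2^*K_2^{-1}v_2=\theta,\qquad \mathrm{Im}(\sigma_3^{-1})\,v_3^*K_3^{-1}v_3=-c\,\theta.$$
If $\theta=0$, both vectors would vanish. So $\theta\neq0$, and $\mathrm{Im}\,t_2\cdot\mathrm{Im}\,t_3$ has the sign of $-c$. This cannot hold for both $r_+$ and $r_-$. Hence at least one of $t_2,t_3$ is real.

Suppose $t_3$ is real and $t_2$ is not. By Lemma 3(1), $q$ vanishes identically in $t_2$ for every real symmetric $L$. So $\partial_{t_2}q$ is the zero polynomial in $L$. This fails at $(\lambda^*,t^*)$, so it occurs at only finitely many points of $Y$. The same argument applies with $t_2$ and $t_3$ exchanged.

*The coordinate $t_1$.* In either case, consider a point of $Y$ with $\lambda,t_2,t_3$ real. There $q$ vanishes for all $t_1$. The polynomial $t_1\mapsto\partial_\lambda q$ is therefore the limit of $q(\lambda+\varepsilon,\cdot\,,t_2,t_3)/\varepsilon$ as real $\varepsilon\to0$.

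By Lemma 3(1) and Hurwitz's theorem, this limit is identically zero or has only real roots. By (8), the first alternative occurs at only finitely many points of $Y$. At all other points, $t_1$ is real.

**Step 6: The curve reaches the boundary.** The function $s$ defines a branched covering from the compact normalization of $Y$ to the Riemann sphere. Start at a point of the arc, where $s=s_0$, and lift the ray $[s_0,\infty)$ continuously. By Step 5 and continuity, the lifted path is real wherever its coordinates are finite.

While $(t_1,t_2,t_3)$ lies in $T'$, both $t_3$ and the root $\lambda$ are bounded. Since $s\to\infty$, the path must reach $\partial T'$.

Just before it first does so, its profiles lie in the interior of the neutral set, and $\lambda$ is a multiple root. Lemma C.1 gives $\partial_{t_2}q=0$ at infinitely many points of $Y$, and hence on all of $Y$. This contradicts the choice of the arc in Step 4. ∎

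## D Proof of Theorem 4

### D.1 Membership in coNP

We use two bounds of Basu, Pollack and Roy (1996). They concern $s$ integer polynomials of degree at most $\delta\ge2$ with coefficients of at most $\tau$ bits.

- Eliminating $k$ existentially quantified variables from a formula with $\ell$ free variables gives a formula in at most $(s\delta)^{O(k\ell)}$ polynomials. Their degrees are $\delta^{O(k)}$, and their coefficients have $\tau\delta^{O(k\ell)}$ bits.
- A nonempty subset of $\mathbb R^\ell$ defined by strict inequalities contains a rational point of bit size $\tau\delta^{O(\ell)}$.

Let $U$ be the list of all $m\le d^2$ standard directions, and put $M=U^\top JU$. We allow two kinds of certificate:

1. a sublist of $U$ that violates (M1) or (M2);
2. a positive rational diagonal matrix $D$ such that $DM$ has an eigenvalue outside $i\mathbb R$.

Both can be checked in polynomial time, the second by Sturm sequences. The first disproves uniform stability by Lemmas 1 and 2. The second does so because $DM$ and $(UDU^\top)J$ have the same nonzero eigenvalues.

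Suppose $J$ is not uniformly stable and has no certificate of the first kind. Then $J$ is lossless by Lemma 2. The profiles $UDU^\top$ form a product of open cones, so by Proposition 1, one of them is destabilizing.

View $M$, which has zero diagonal, as the Jacobian of a game with $m$ two-action players. We have just shown that it is not uniformly stable. It is collectively rational, because (M1) and (M2) make all principal minors of $-M$ nonnegative.

A *pattern* $\pi$ selects two coordinates and assigns each other coordinate the value $1$ or the symbol $\rho$. Let $W_\pi$ be the set of $\alpha\in(1,2)^m$ such that $\mathrm{diag}(t_k\alpha_k)$ is destabilizing for $M$, for some $\rho>0$ and some positive $t$ that follows $\pi$. By Theorem 1, the union of these $2^{O(m)}$ sets has full measure in the cube.

Each $W_\pi$ is defined with five quantified variables: $\rho$, the two free coordinates, and the real and imaginary parts of an eigenvalue. Eliminate them, and multiply together all the nonzero polynomials obtained, over all patterns. The product $\Pi(\alpha)$ has degree at most $2^{\mathrm{poly}(m)}$.

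A nonzero polynomial cannot vanish on a grid whose side exceeds its degree. So $\Pi(\alpha)\ne0$ for some rational $\alpha\in(1,2)^m$ of polynomial bit size. Membership in each $W_\pi$ is constant near this $\alpha$. Since their union has full measure, $\alpha$ belongs to some $W_\pi$.

Fix this $\alpha$ and $\pi$. The destabilizing values of $\rho$ and the two free coordinates form a nonempty open subset of $\mathbb R^3$. Eliminating the eigenvalue describes this set by polynomials of polynomial degree and bit size. Being open, it contains a nonempty set defined by strict signs of these polynomials. It therefore contains a rational point of polynomial bit size, which gives a certificate of the second kind.

### D.2 Hardness

We reduce from the following problem. Given distinct positive integers $s_1,\dots,s_n$, a target $b$, and $2\le k<n$, decide whether some $k$ of the integers sum to $b$. This problem is NP-complete: encode Exact Cover by 3-Sets (Garey and Johnson, 1979) in base $n+1$.

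**The game.** Start with the Vandermonde matrix $(s_j^{a-1})_{j,a\in[n]}$. Define $W^\pm$ by replacing its columns $k$ and $k+1$ with
$$\big(2s_j^k-(2b\pm1)s_j^{k-1}\big)_j\qquad\text{and}\qquad\big(s_j^{k-1}\big)_j.$$
For $S\subset[n]$, let $\nu_S\neq0$ be the Vandermonde determinant of $(s_j)_{j\in S}$, and let $\sigma_S=\sum_{j\in S}s_j$. Let $c_S$ be the product of the minors of $W^+$ and $W^-$ on the rows $S$ and the first $|S|$ columns. Raising the top exponent of a Vandermonde determinant by one multiplies it by $\sigma_S$. Hence
$$c_S=\begin{cases}\nu_S^2,&|S|<k,\\ \nu_S^2\big(4(\sigma_S-b)^2-1\big),&|S|=k,\\ 4\nu_S^2,&|S|>k.\end{cases}$$
So $c_S$ is a nonzero integer, and it is negative exactly when $S$ is a solution.

Let $\omega$ be the largest absolute value of an entry of $W^\pm$. Define
$$\Lambda=2^n(n!\,\omega^n)^2,\qquad\varepsilon=4^{-(n+3)}\Lambda^{-2},\qquad A=W^+\,\mathrm{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})\,(W^-)^\top.$$
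The matrix $A$ has polynomial bit size. Its entries are within $\varepsilon n\omega^2<1$ of $1$, so they are positive. By the Cauchy–Binet formula, its principal minors of order $r$ satisfy
$$\det A_S=\varepsilon^{\binom r2}(c_S+\theta_S),\qquad|\theta_S|\le\varepsilon\Lambda\le\tfrac12,\qquad|c_S+\theta_S|\le\Lambda.\tag{9}$$

The game has $2n$ players with two actions each. Their mixed strategies are $x_j,y_j\in[-1,1]$. The player choosing $x_j$ receives $x_j(Ay)_j$, and the player choosing $y_j$ receives $-x_jy_j$. The origin is a fully mixed equilibrium. The payoffs vanish there and coincide with their strategic components, and
$$J=\begin{pmatrix}0&A\\-I&0\end{pmatrix}.$$

**If there is no solution, case (i) holds.** Let $D$ be a positive diagonal matrix, and let $\pi_r$ be the product of its $r$ largest entries. Write $\det(I+zDA)=\sum_re_rz^r$. By (9),
$$\tfrac12\,\varepsilon^{\binom r2}\pi_r\le e_r\le2^n\Lambda\,\varepsilon^{\binom r2}\pi_r.$$
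Since $\pi_r^2\ge\pi_{r-1}\pi_{r+1}$, we obtain
$$\frac{e_r^2}{e_{r-1}e_{r+1}}\ge\frac1{4^{n+1}\Lambda^2\varepsilon}=16\qquad(0<r<n).$$
A polynomial with positive coefficients and $e_r^2>4e_{r-1}e_{r+1}$ has distinct negative roots (Kurtz, 1992). So all eigenvalues of $DA$ are positive.

For $K=\mathrm{diag}(D_1,D_2)$, we have $\det(\mu I-KJ)=\det(\mu^2I+D_2D_1A)$. Hence $J$ is uniformly stable.

Now let $(x,y)$ be any Nash equilibrium, and suppose $y\neq0$. All principal minors of $A$ are positive, so some $j$ has $y_j(Ay)_j>0$ (Fiedler and Pták, 1966). The best responses then give $x_j=\mathrm{sign}(y_j)$ and $y_j=-\mathrm{sign}(x_j)$, a contradiction. So $y=0$, and indifference of the players choosing $y$ gives $x=0$.

**If $S$ is a solution, case (ii) holds.** By (9), $\det A_S<0$, so $A_S$ has a negative eigenvalue. Extend a real eigenvector by zero to a vector $y$. Then $y_j(Ay)_j<0$ on the support of $y$.

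The entries of $A$ are nonzero, so a small perturbation within this support makes every $(Ay)_j$ nonzero. Give each remaining $y_j$ a small value with sign opposite to that of $(Ay)_j$. Now $y_j(Ay)_j<0$ for all $j$.

For every small $\gamma>0$, the joint strategy $(-\gamma y,\gamma y)$ yields the payoffs $-\gamma^2y_j(Ay)_j>0$ and $\gamma^2y_j^2>0$. Every player strictly gains. By Lemma 1, $J$ is not uniformly stable in this case, so the reduction proves both hardness claims. ∎
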